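\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Convergence Rates for the Dominant Eigenpairs of\\
Large Real Normal Matrices, With and Without the Transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

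\begin{document}
\maketitle

\begin{abstract}
We study real normal matrices $A$ that have given dominant eigenvalues
$\lambda,\bar\lambda$ and all other eigenvalues in a fixed compact set $K$.
We determine the best exponential rate, in the worst case over such matrices of
large order, at which an adaptive randomized algorithm in exact arithmetic can
approximate a dominant eigenvector. This is done for products with $A$ only, for
single products with $A$ or $A^T$, and for block products with both. Each rate
is attained without knowledge of $K$ or $\lambda$, the second one by a new
power-like method. For $K$ of positive capacity, we prove that the transpose
strictly improves the rate per product unless $K$ lies, up to a polar set, on a
line or a circle through $\lambda$. The exceptions correspond exactly to the
shifted and scaled symmetric, skew-symmetric and orthogonal matrices. When $K$
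is an ellipse, we give all three rates in closed form.
\end{abstract}

\section{Introduction}
We are concerned with the eigenproblem
\begin{equation}\label{pro}
Ax=\lambda x,\qquad A\in\R^{n\times n},\qquad A^TA=AA^T,
\end{equation}
where $n$ is large, $A$ is available through matrix-vector products, and the
conjugate pair $\lambda,\bar\lambda$ of largest modulus is wanted. We write
$\|\cdot\|$ for the 2-norm and $\|p\|_K$ for the maximum of $|p|$ on a set $K$.

For a skew-symmetric matrix $S$, Zheng \cite{Zheng} computes this pair in real
arithmetic by multiplying a vector by $S$ and $S^T$ in turn. After $q$ products,
this skew-symmetric power (SSP) method has eigenvector error
$O((\sigma_2/\sigma_1)^q)$, where $\sigma_1>\sigma_2$ are the two largest moduli
of eigenvalues. Zheng proposes block variants as future work. Huang and Jia
\cite{HJ} give a Lanczos bidiagonalization method for the same problem.
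Since $S^T=-S$, the transpose carries no information in the SSP method. However,
the same iteration converges for every normal matrix with a dominant pair, and
then a product with $A^T$ is a different operation from a product with $A$.
This raises three questions. What is the fastest way to combine the two
operations? For which spectra is the transpose useful? What is gained by blocks?

For methods that apply a polynomial in $A$ to one vector, the best rate is
classically given by a Green function \cite{DTT,Saad}. Subspaces generated by a
normal matrix together with its adjoint were studied by Elsner and Ikramov
\cite{EI}. Huhtanen \cite{Huh} and Huhtanen and Larsen \cite{HL} developed the
associated polynomials in $z$ and $\bar z$ and used them to locate eigenvalues.
Musco et al.\ \cite{Musco} use such polynomials to estimate spectral densities.

Lower bounds valid for all randomized algorithms are more recent. For symmetric
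eigenproblems they are due to Simchowitz, El Alaoui and Recht \cite{SAR} and
Bakshi and Narayanan \cite{BN}. Derezi\'nski, Epperly and Meyer \cite{DEM}
compare algorithms with and without $A^T$ for linear systems of a given
condition number; see also \cite{HHT}. Closest to our setting, Chen et al.\
\cite{Chen} relate the cost of solving normal linear systems without $A^T$ to
polynomial approximation on the spectral set and to its Green function, up to
constant factors. We know of no earlier determination of the optimal rate with
$A^T$ for a general spectral set.

Let the unwanted eigenvalues lie in a fixed compact set $K$, and let $\lambda$
be fixed with $|\lambda|>\max_K|z|$. In \eqref{rates} we define three numbers
$R_1\le R_2\le R_3$. They correspond to steps that use $A$ only, steps that
consist of one product with $A$ or $A^T$, and steps that apply both matrices to
blocks. Our results, all in exact arithmetic, are as follows.
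\begin{enumerate}
\item If $R_\nu<\infty$, the worst-case number of steps needed for eigenvector
error $\varepsilon\le 1/2$ is
\[
(1+o(1))\,\frac{\log(\sqrt n/\varepsilon)}{R_\nu}
\]
as $n\to\infty$ through even values, provided that $\log(1/\varepsilon)$ and the
block sizes are at most $n^{o(1)}$ (Corollary~\ref{complexity}). The lower bound
holds for all adaptive randomized algorithms, including those that know $K$ and
$\lambda$.
\item One power-like method, which receives no spectral information, attains the
rate $R_2$ for all $K$ and $\lambda$ (Theorem~\ref{upper}).
\item Let $K$ have positive capacity. Then $R_2=R_1$ if and only if $K$ lies, up
to a polar set, on a line or a circle through $\lambda$. Moreover, $R_3=R_1$ if
and only if this holds with a line (Theorem~\ref{rigid}).
\item If $K$ is an ellipse, the rate $R_2$ is explicit and is attained by
Chebyshev polynomials in $|z-z_0|^2$ for a suitable shift $z_0$
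(Theorem~\ref{ellipse}).
\end{enumerate}
The exceptional spectra in item 3 are familiar from a different question. Lines
occur in the Faber--Manteuffel theorem on short recurrences \cite{FM}, and
circles occur in Gragg's isometric Arnoldi process \cite{Gragg}.

Section~\ref{pre} defines the models and the rates. Section~\ref{method}
presents the new method and proves its convergence, and Section~\ref{opt} proves
the matching lower bound. Section~\ref{when} compares the three rates.
Section~\ref{exam} evaluates them in examples, and Section~\ref{con} contains
concluding remarks.

\section{Preliminaries}\label{pre}
Fix a nonempty compact set $K\subset\C$, symmetric about the real axis, and
$\lambda\in\C$ such that
\[
\sigma=|\lambda|>\max_{z\in K}|z|.\qquad\text{Put}\quad
\gamma=1-\max_{z\in K}|z|^2/\sigma^2\in(0,1].
\]
Let $\cN_n$ be the set of real normal matrices of order $n$ that have $\lambda$
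as an eigenvalue, of any multiplicity, and have spectrum in
$K\cup\{\lambda,\bar\lambda\}$. For $A\in\cN_n$ put $B=A^TA$. The real invariant
subspace $\cX$ of $A$ belonging to $\lambda,\bar\lambda$ is the eigenspace of $B$
for $\sigma^2$. The other eigenvalues of $B$ lie in $[0,(1-\gamma)\sigma^2]$.
Let $P$ be the orthogonal projector onto $\cX$. For real $x\ne0$, let
$\theta(x)\in[0,\pi/2]$ be the angle between $x$ and $\cX$, and let
$\rho(x)=\|Ax\|^2/\|x\|^2$. Expansion in eigenvectors of $B$ gives
\begin{equation}\label{rq}
\gamma\sin^2\theta(x)\le 1-\rho(x)/\sigma^2\le\sin^2\theta(x).
\end{equation}
In particular,
\begin{equation}\label{ritz}
\rho(y)\ge\rho(v)\quad\Longrightarrow\quad
\sin\theta(y)\le\gamma^{-1/2}\sin\theta(v).
\end{equation}

\begin{remark}
Our task is to make $\theta(x)$ small, and this solves \eqref{pro}. Indeed,
suppose that $\im\lambda>0$ and $\|x\|=1$. One more product gives
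$\alpha=x^TAx$, $\beta=\|Ax-\alpha x\|$ and $v=(\alpha x-Ax)/\beta$. We have
$|\alpha-\re\lambda|\le2\sigma\sin^2\theta(x)$ and $\alpha^2+\beta^2=\rho(x)$.
Hence, as $\theta=\theta(x)\to0$, the numbers $\alpha\pm\mi\beta$ approximate the
dominant eigenvalues with error $O(\theta^2)$, and $(x\pm\mi v)/\sqrt2$
approximate eigenvectors with error $O(\theta)$. For skew-symmetric $A$ we have
$\alpha=0$, and this is the extraction used in \cite{Zheng}.
\end{remark}

An algorithm proceeds in steps of one of three kinds.
\begin{description}
\item[Model 1.] A step applies $A$ to a vector or to a block of vectors.
\item[Model 2.] A step applies either $A$ or $A^T$ to a single vector.
\item[Model 3.] A step applies $A$ and $A^T$ to blocks of vectors.
\end{description}
All vectors are real. The choices made in a step, and the nonzero output vector,
may be arbitrary measurable functions of the results of earlier steps and of
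random numbers.

Let $\cP_{a,b}$ be the complex span of the functions $z^i\bar z^j$ with $i\le a$
and $j\le b$. Define
\[
\cS^1_k=\cP_{k,0},\qquad
\cS^2_k=\cP_{\lfloor k/2\rfloor,\lfloor k/2\rfloor},\qquad
\cS^3_k=\operatorname{span}\{z^i\bar z^j: i+j\le k\},
\]
and
\begin{equation}\label{rates}
R_\nu=\sup\Big\{\frac1k\log|p(\lambda)|:\ k\ge1,\ p\in\cS^\nu_k,\ \|p\|_K\le1\Big\},
\qquad \nu=1,2,3.
\end{equation}
The value $+\infty$ is allowed. The numbers $R_3$ and $R_2$ are values of
extremal functions of the set $\{(z,\bar z):z\in K\}\subset\C^2$. The former is
Siciak's function \cite{Siciak}, and the latter is its variant for exponents in
a square \cite{BL}.

If $p=\sum c_{ij}z^i\bar z^j$ has real coefficients, put
$p(A)=\sum c_{ij}A^i(A^T)^j$. This real matrix commutes with $B$ and $P$. Since
$|p(\bar\lambda)|=|p(\lambda)|$, the spectral theorem gives
\begin{equation}\label{filter}
\|Pp(A)x\|=|p(\lambda)|\,\|Px\|,\qquad
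\|(I-P)p(A)x\|\le\|p\|_K\|(I-P)x\|.
\end{equation}

\begin{lemma}\label{basic}
The rates have the following properties.
\begin{enumerate}
\item $0<R_1\le R_2\le R_3\le2R_2$.
\item If $R_2<\infty$, then $|p(\lambda)|\le e^{(a+b)R_2}\|p\|_K$ for all
$p\in\cP_{a,b}$.
\item Let $0<\Gamma<R_\nu$. For all large $k$ there is $f_k\in\cS^\nu_k$ with real
coefficients such that $\|f_k\|_K\le1$ and $|f_k(\lambda)|=e^{\Gamma k}$. Its
coefficient vector has norm at most $e^{Ck}$, with $C$ independent of $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $p\in\cP_{a,b}$, then $|p|^2\in\cS^2_{2(a+b)}$. This proves item 2 and
$R_1\le R_2$. The rest of item 1 follows by taking multiples of $z$ and from
$\cS^2_k\subset\cS^3_k\subset\cS^2_{2k}$.

For item 3, choose $l$ and $f\in\cS^\nu_l$ with $\|f\|_K\le1$ and
$|f(\lambda)|>e^{\Gamma l}$. Put $F=f^{\lfloor k/l\rfloor}\in\cS^\nu_k$. The
polynomials $(F(z)+\overline{F(\bar z)})/2$ and
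$(F(z)-\overline{F(\bar z)})/(2\mi)$ have real coefficients, and they are bounded
by one on $K$ because $K$ is symmetric. One of them has modulus at least
$|F(\lambda)|/2$ at $\lambda$, which exceeds $e^{\Gamma k}$ for large $k$. Scale it
down to obtain $f_k$. The bound on the coefficients holds because their
$\ell^1$ norm is submultiplicative.
\end{proof}

In Models 1 and 3, the Rayleigh--Ritz procedure attains the rate \eqref{rates}.

\begin{proposition}\label{rr}
Let $\nu\in\{1,3\}$, $A\in\cN_n$ and $Px_0\ne0$. Let $x^{(q)}$ maximize $\rho$ on
the space of all vectors $p(A)x_0$, where $p\in\cS^\nu_{q-1}$ has real
coefficients. Then $x^{(q)}$ is computable in $q$ steps of Model $\nu$, with one
product per step if $\nu=1$ and at most $q+1$ if $\nu=3$. For $0<\Gamma<R_\nu$,
\[
\sin\theta(x^{(q)})\le Ce^{-\Gamma q}\tan\theta(x_0),\qquad C=C(K,\lambda,\Gamma).
\]
\end{proposition}

\begin{proof}
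Step $t$ forms $A^tx_0$ if $\nu=1$, and all $A^i(A^T)^jx_0$ with $i+j=t$ if
$\nu=3$. After $q$ steps we know a spanning set of the space and its image under
$A$. Apply \eqref{ritz} and \eqref{filter} with $v=f_{q-1}(A)x_0$ for large $q$,
and with $v=x_0$ for the remaining $q$.
\end{proof}

\section{A power-like method that learns how to combine $A$ and $A^T$}\label{method}
For $p\in\cP_{k,k}$ with real coefficients, the vector $p(A)x$ costs $2k$
products: form $Ax,\dots,A^kx$, and then apply Horner's rule in $A^T$. However,
these vectors may span a space of dimension $(k+1)^2$, so that space cannot be
built with $O(k)$ products. In Model 2 the polynomial must therefore be chosen
before it is applied, although a good choice depends on $K$ and $\lambda$.

We keep a positive definite matrix $H$ whose quadratic form serves as an estimate
of $\|p\|_K^2$, and we draw $p$ at random from its unit sphere. A random
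polynomial is nearly extremal at any fixed point, so $\lambda$ need not be known.
This principle is familiar from the study of zeros of random polynomials
\cite{BS}. If $p$ increases the residual, we reject it and enlarge $H$.

Put
\[
r(x)=Bx-\rho(x)x,\qquad\text{so that}\qquad
\|r(x)\|=\min_{\tau\in\R}\|(B-\tau I)x\|.
\]
For given $k$, let $d=(k+1)^2$, and let $p_c\in\cP_{k,k}$ have the coefficient
vector $c\in\R^d$. For $v\ne0$ define the symmetric matrix $G(v)$ of order $d$ by
\[
c^TG(v)c=\|p_c(A)v\|^2/\|v\|^2.
\]
By normality, its entry with indices $(i,j),(i',j')$ is
$(A^{i+j'}v)^T(A^{i'+j}v)/\|v\|^2$. Thus $G(v)$ costs $2k$ products. A similar
economy in computing mixed moments is used in \cite{Musco}.

\begin{algorithm}[ht]
\caption{A power-like method for a real normal matrix}\label{alg}
\begin{enumerate}
\item Set $x=x_0$ and record $x$. If $r(x)=0$ at any stage, record $x$ and stop.
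\item \textbf{For} $k=2,3,\dots$ (cycle $k$)
\item \quad $H=e^{-k^2}I_d$;
\item \quad\textbf{Repeat} $k^5$ times (one trial each)
\item \qquad draw $\xi$ uniformly from the unit sphere of $\R^d$;
      $c=H^{-1/2}\xi$; $y=p_c(A)x$;
\item \qquad\textbf{if} $\|r(y)\|\le\|r(x)\|$, accept: $x=y/\|y\|$;
      \textbf{otherwise} reject: $H=H+G(r(x))$;
\item \quad\textbf{End repeat}
\item \quad with $s=\lceil k^{11/2}\rceil$, replace $x$ by a unit maximizer of
      $\rho$ on $\operatorname{span}\{x,Bx,\dots,B^sx\}$; record $x$;
\item \textbf{End for}
\end{enumerate}
\end{algorithm}

The test in line 6 is made before $y$ is normalized. Line 8 is a Lanczos run on
$B$. The analysis rests on three lemmas. The first shows that almost all products
are spent in line 5. Its proof counts doublings of a determinant, a device from
online learning; see, e.g., \cite{APS}.

\begin{lemma}\label{reject}
Cycle $k$ has at most $Ck^4$ rejections and uses at most $2k^6+Ck^{11/2}$
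products, where $C$ depends only on $\sigma$.
\end{lemma}

\begin{proof}
At a rejection,
\[
\|p_c(A)r(x)\|=\|(B-\rho(x)I)y\|\ge\|r(y)\|>\|r(x)\|.
\]
Hence $\xi^TH^{-1/2}G(r(x))H^{-1/2}\xi>1$. Since $G(r(x))$ is positive
semidefinite, the update at least doubles $\det H$. Every $G(v)$ has trace at
most $d\max(1,\sigma)^{4k}$. After $J\le k^5$ rejections, therefore,
\[
2^Je^{-k^2d}\le\det H\le\big(1+k^5d\max(1,\sigma)^{4k}\big)^d,
\]
which gives $J=O(k^4)$. A trial costs $2k+2$ products, a rejection costs $2k$
more, and line 8 together with the new residual costs $O(s)$.
\end{proof}

For $Px\neq0$, we measure progress by the scale invariant quantity
\[
\Phi(x)=\log\frac{\sigma^2\|Px\|}{\|r(x)\|}.
\]
If $Px\ne0$ and $r(x)=0$, then $x\in\cX$, and we set $\Phi(x)=+\infty$. The matrix
$H$ should describe only the unwanted spectrum, so we also need to control
$w(x)=\|Pr(x)\|/\|r(x)\|$. The next lemma shows that $w(x)$ is small when $\Phi(x)$
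is very negative and also when it is very positive. This is why $H$ is built from
residuals.

\begin{lemma}\label{potential}
If $Px\ne0$ and $r(x)\ne0$, then
\[
\gamma\sin\theta(x)\le e^{-\Phi(x)}\le\tan\theta(x),\qquad
w(x)\le\gamma^{-1}e^{-|\Phi(x)|}.
\]
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$ and $\|x\|=1$, and omit the argument $x$. From
$Pr=(1-\rho)Px$ we get
\begin{equation}\label{w}
w=(1-\rho)e^{\Phi}\le e^\Phi.
\end{equation}
Let $u=Px/\|Px\|$. Since $r\perp x$, we have
$\|Pr\|=u^Tr=(u-x\cos\theta)^Tr\le\|r\|\sin\theta$, that is, $w\le\sin\theta$.
With \eqref{rq} and \eqref{w}, this gives $\gamma e^\Phi\sin^2\theta\le\sin\theta$.
Thus $w\le\sin\theta\le e^{-\Phi}/\gamma$. Finally,
$\|r\|\le\|(B-I)x\|\le\sin\theta$, so $e^{-\Phi}\le\tan\theta$.
\end{proof}

The purpose of line 8 is to carry $\Phi$ across the range where $|\Phi|$ is small.

\begin{lemma}\label{lanczos}
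Let $Px\ne0$, $r(x)\ne0$ and $s\ge2$. Let $y$ maximize $\rho$ on
$\mathcal K=\operatorname{span}\{x,\dots,B^sx\}$. Then $Py\ne0$ and
\begin{align}
\Phi(y)&\ge\Phi(x)-s\log(1/\gamma),\label{l1}\\
\sin\theta(y)&\le2\gamma^{-3/2}e^{-\gamma(s-1)}\max\{1,e^{-\Phi(x)}\}.\label{l2}
\end{align}
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$. If $\dim\mathcal K\le s$, then $\mathcal K$ is invariant
under $B$ and contains $Px$. In that case $y\in\cX$ and there is nothing to prove.

Otherwise let $\tau_0>\dots>\tau_s$ be the Ritz values of $B$ on $\mathcal K$. By
the standard description of Ritz vectors in a Krylov subspace
\cite[Chapter~12]{Parlett}, we may take $y=\prod_{j=1}^s(B-\tau_jI)x$. The vector
$r(y)=(B-\tau_0I)y$ belongs to $B^{s+1}x+\mathcal K$ and is orthogonal to
$\mathcal K$. It is therefore the shortest vector in this affine space, and
\[
\|r(y)\|\le\|B^sr(x)\|\le\|r(x)\|.
\]
Since $P\mathcal K$ is spanned by $Px$, the space $\mathcal K\cap\cX^\perp$ has
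codimension one in $\mathcal K$. The minimax principle gives $\tau_1\le1-\gamma$.
Hence $\|Py\|\ge\gamma^s\|Px\|$, and \eqref{l1} follows.

If $\theta(x)\le\pi/4$, put $v=x$. Otherwise put $v=r(x)$. In the second case
$1-\rho(x)\ge\gamma/2$, so \eqref{w} gives
$\tan\theta(v)\le1/w(x)\le2e^{-\Phi(x)}/\gamma$. In both cases
$B^{s-1}v\in\mathcal K$ and
$\tan\theta(B^{s-1}v)\le(1-\gamma)^{s-1}\tan\theta(v)$. Now \eqref{ritz} proves
\eqref{l2}.
\end{proof}

\begin{theorem}\label{upper}
Let $0<\Gamma<R_2$ and $0<\delta<1$. There is a constant
$C=C(K,\lambda,\Gamma,\delta)$ with the following property. Let $n$ be arbitrary,
$A\in\cN_n$ and $Px_0\ne0$. Let $x^{(q)}$ be the last vector recorded by
Algorithm~\ref{alg} within $q$ products. Then, with probability at least
$1-\delta$,
\begin{equation}\label{main}
\sin\theta(x^{(q)})\le Ce^{-\Gamma q}\tan\theta(x_0)\qquad\text{for all }q\ge1.
\end{equation}
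\end{theorem}

\begin{proof}
All constants, and the meaning of ``large $k$'', depend only on
$K,\lambda,\Gamma,\delta$.

\emph{Step 1: the loss caused by randomness.}
Put $M(H)=\max\{|p_c(\lambda)|:c^THc=1\}>0$. This is the norm of the real linear
map $\xi\mapsto p_{H^{-1/2}\xi}(\lambda)$ from $\R^d$ to $\C\cong\R^2$. Let $u$ be
a unit right singular vector for its largest singular value, and put
$Z=-\log|u^T\xi|\ge0$. The polynomial of the trial satisfies
$|p_c(\lambda)|\ge M(H)e^{-Z}$. By \eqref{filter} and the test in line 6, an
accepted trial satisfies
\begin{equation}\label{gain}
\Phi(y)-\Phi(x)\ge\log M(H)-Z.
\end{equation}
Together with Lemma~\ref{lanczos}, this shows that almost surely $Px\ne0$
throughout. Thus, if the algorithm stops, its final vector lies in $\cX$, and
\eqref{main} is trivial from then on. We put $Z=0$ for trials that are not executed.

Given the past, $u$ is fixed and $\Pr(|u^T\xi|\le t)\le t\sqrt d$. The conditional
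expectation of $e^{Z/2}$ is therefore at most
$\int_0^\infty\min\{1,\sqrt d\,t^{-2}\}\,dt=2\sqrt{k+1}$. By Markov's inequality,
the sum of the $Z$'s in cycle $k$ exceeds $k^5\log(16(k+1))+2\log(1/\delta)$ with
probability at most $\delta2^{-k^5}$. With probability at least $1-\delta$ this
happens in no cycle, and we work on that event. Put
\[
\Delta_k=\tfrac12k^5\log(1+2k^5)+k^5\log(16(k+1))+2\log(1/\delta)=O(k^5\log k).
\]
For the constant polynomial $p_c=1$ we have $c^THc\le1+k^5$. So
$M(H)\ge(1+2k^5)^{-1/2}$ at all times, and \eqref{gain} shows that
\begin{equation}\label{drop}
\text{any run of consecutive trials in cycle $k$ lowers $\Phi$ by at most $\Delta_k$.}
\end{equation}

\emph{Step 2: regular cycles.}
Let $\Phi_k$ be the value of $\Phi$ at the end of cycle $k$, and let
$\Phi_1=\Phi(x_0)$. Put $L_k=2\Gamma k+\log(1/\gamma)$. Call cycle $k$
\emph{regular} if $|\Phi(x)|\ge L_k$ at the start of each of its trials. In that
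case Lemma~\ref{potential} gives $w(x)\le e^{-2\Gamma k}$ at every rejection.

Let $c_*$ be the coefficient vector of the polynomial $f_{2k}\in\cP_{k,k}$ from
Lemma~\ref{basic}. At each rejection in a regular cycle, \eqref{filter} gives
\[
c_*^TG(r(x))c_*\le1+w(x)^2e^{4\Gamma k}\le2.
\]
Moreover, $e^{-k^2}\|c_*\|^2\le1$ for large $k$. Hence $c_*^THc_*\le1+2k^5$, and
so $M(H)\ge e^{2\Gamma k}(1+2k^5)^{-1/2}$ throughout the cycle. By
Lemma~\ref{reject}, at least $k^5-Ck^4$ trials are accepted. From \eqref{gain} and
\eqref{l1} we obtain, for large $k$,
\begin{equation}\label{regular}
\Phi_k-\Phi_{k-1}\ge2\Gamma k^6-Ck^{11/2}\ge\tfrac\gamma2k^{11/2}.
\end{equation}

\emph{Step 3: irregular cycles.}
Suppose that $|\Phi(x)|<L_k$ at the start of some trial of cycle $k$. By
\eqref{drop},
\begin{equation}\label{before}
\Phi_{k-1}\le L_k+\Delta_k,
\end{equation}
and $\Phi(x)\ge-L_k-\Delta_k$ just before line 8. Since
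$L_k+\Delta_k=o(k^{11/2})$, inequality \eqref{l2} and the bound
$e^{-\Phi}\le\tan\theta$ give, for large $k$,
\begin{equation}\label{after}
\Phi_k\ge\tfrac\gamma2k^{11/2}>L_{k+1}+\Delta_{k+1}.
\end{equation}
Fix $k_0$ so that all the estimates for large $k$ hold for $k\ge k_0$. By
\eqref{before} and \eqref{after}, an irregular cycle with $k\ge k_0$ does not
lower $\Phi$. Furthermore, whenever \eqref{after} holds for some $k\ge k_0$, cycle
$k+1$ is regular by \eqref{before}. Then \eqref{regular} shows that \eqref{after}
holds for $k+1$. Consequently, at most one cycle with $k\ge k_0$ is irregular.

\emph{Step 4: summation.}
By \eqref{drop} and \eqref{l1}, the cycles before $k_0$ lower $\Phi$ by at most a
constant. Summing \eqref{regular}, with at most one term omitted, yields
\[
\Phi_k\ge\Phi(x_0)+2\Gamma\sum_{j\le k}j^6-Ck^{13/2}.
\]
Suppose that the algorithm has not stopped within $q$ products, and let $k$ be
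the last completed cycle, with $k=1$ if there is none. Lemma~\ref{reject} gives
$q\le2\sum_{j\le k}j^6+Ck^{13/2}$. Since a completed cycle $j$ uses at least $2j^6$
products, we also have $k^7\le Cq$. Hence
$\Phi(x^{(q)})\ge\Phi(x_0)+\Gamma q-Cq^{13/14}$. By Lemma~\ref{potential},
\[
\sin\theta(x^{(q)})\le\gamma^{-1}e^{-\Gamma q+Cq^{13/14}}\tan\theta(x_0).
\]
Applying this estimate with a number in $(\Gamma,R_2)$ in place of $\Gamma$
proves \eqref{main}.
\end{proof}

\begin{remark}
The constant in \eqref{main} is independent of $n$. This uniformity is what gives
the rate its meaning, since a matrix of fixed order is determined by $n$ products.
The cycle lengths in Algorithm~\ref{alg} were chosen to keep the proof short, and
we do not claim that they are efficient at moderate accuracy.
\end{remark}

\section{Optimality among all matrix-vector algorithms}\label{opt}
We now show that the rates $R_\nu$ cannot be exceeded. The plan is to simulate an
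adaptive algorithm in a block Krylov subspace with Gaussian starting vectors.
This idea is due to Chewi et al.\ \cite{Chewi} and is developed in
\cite{BN,Chen,DEM}. We need a version that loses no factor in the degree and
counts the products with $A$ and with $A^T$ separately.

\begin{lemma}\label{simulate}
Let $\Lambda$ be a real normal matrix of order $n$, let $U$ be a Haar distributed
orthogonal matrix, and let $A=U\Lambda U^T$. Suppose that a deterministic
algorithm in Model $\nu$ uses at most $q$ steps and at most $m$ products, where
$2m+1<n$, and returns $x$. On an enlarged probability space there are independent
standard Gaussian vectors $h_1,\dots,h_{m+1}\in\R^n$ such that, almost surely,
\begin{equation}\label{repr}
U^Tx=\sum_{i=1}^{m+1}p_i(\Lambda)h_i
\end{equation}
for some polynomials $p_i$ with real coefficients, which may depend on the
outcome. If $\nu\in\{1,3\}$, they belong to $\cS^\nu_q$. If $\nu=2$, they belong to
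$\cP_{a,b}$, where $a$ and $b$ are the numbers of products with $A$ and $A^T$.
\end{lemma}

\begin{proof}
We reveal $U$ gradually. At each stage its restriction to a subspace $V$ is
known, and initially $V=\{0\}$. Conditionally on everything revealed, $U$ is
uniformly distributed among the orthogonal extensions of that restriction. By the
invariance of Haar measure, this property is preserved when we reveal $Uy$ or
$U^Ty$ for a vector $y$ determined by the past. We use two operations.

\emph{Input of a vector $y$.} Write $y=y'+\alpha u$, where $y'\in UV$ and $u$ is a
unit vector orthogonal to $UV$. If $\alpha=0$, choose $u$ by a fixed rule. Reveal
$v=U^Tu$, which is conditionally uniform on the unit sphere of $V^\perp$. Draw a
fresh standard Gaussian vector $g$, and put
\[
h=\Pi_Vg+\|g-\Pi_Vg\|\,v,
\]
where $\Pi_V$ is the orthogonal projector onto $V$. Conditionally on the past,
$h$ is standard Gaussian. Replace $V$ by $V+\R v$, which almost surely equals
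$V+\R h$. Now $U^Ty$ is known and belongs to $V$. Adding $g$ to the past does not
change the conditional law of $U$.

\emph{Answer for $y$.} Let $v=\Lambda U^Ty$ or $v=\Lambda^TU^Ty$, according to the
product requested. Reveal $Uv$, which is that product, and replace $V$ by $V+\R v$.

For each step, perform first the inputs of all its vectors and then all the
answers. At the end, input $x$, and then input zero vectors until there have been
$m+1$ inputs. The dimension of $V$ never exceeds $2m+1$. The resulting vectors
$h_i$ are independent, because each is standard Gaussian given its predecessors.

By induction, every vector in $V$ is a sum of vectors $p_i(\Lambda)h_i$. Inputs do
not raise the degrees of the $p_i$. The answers of one step multiply vectors
already in $V$ once by $\Lambda$ or $\Lambda^T$. Since these two matrices commute,
this multiplies the $p_i$ by $z$ or by $\bar z$. The degree bounds follow.
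\end{proof}

\begin{theorem}\label{lower}
Suppose that $R_\nu<\infty$. Let $1\le q\le m$, $N=m+1$ and $0<\delta<1$, and let
$n\ge32N^6/\delta$ be even. There is a random matrix $A\in\cN_n$ with the following
property. Every randomized algorithm in Model $\nu$ that uses at most $q$ steps
and at most $m$ products returns, with probability at least $1-\delta$, a vector
$x$ such that
\begin{equation}\label{low}
\tan\theta(x)\ge\frac{\sqrt{\delta n}}{4N^{5/2}}\,e^{-R_\nu q}.
\end{equation}
If $\lambda$ is not real, the dominant eigenvalues of $A$ are simple.
\end{theorem}

\begin{proof}
The restrictions of $\cP_{q,q}$ to $K$ form a space of dimension $J\le N^2$.
Choose $z_1,\dots,z_J\in K$ to maximize the modulus of the interpolation
determinant of a basis of this space. By Cramer's rule, the Lagrange basis
functions are bounded by one on $K$. Hence
\begin{equation}\label{norming}
\|p\|_K^2\le J\sum_{j=1}^J|p(z_j)|^2\qquad(p\in\cP_{q,q}).
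\end{equation}
Identify $\R^n$ with $\C^{n/2}$. Let $\Lambda$ be the real linear map given by
$\operatorname{diag}(\lambda,z_1I_{n_1},\dots,z_JI_{n_J})$, where
$\sum n_j=n/2-1$ and every $n_j\ge n/(4J)$. Its transpose is given by the conjugate
diagonal matrix. With $U$ Haar distributed, $A=U\Lambda U^T$ belongs to $\cN_n$.

By conditioning on its random numbers, we may assume that the algorithm is
deterministic. Apply Lemma~\ref{simulate}. Regard $(h_1,\dots,h_N)$ as a complex
matrix, and split it into its first row $Y_0$ and blocks $Y_j\in\C^{n_j\times N}$
conforming to $\Lambda$. Its entries are independent complex Gaussians of variance
two. Therefore
\[
\mathbb E\|Y_0\|^2=2N,\qquad
\mathbb E\big\|Y_j^*Y_j/(2n_j)-I\big\|_F^2=N^2/n_j\quad(j\ge1).
\]
By Markov's inequality, outside an event of probability at most
$\delta/2+16J^2N^2/n\le\delta$ we have
\begin{equation}\label{good}
\|Y_0\|^2\le4N/\delta,\qquad Y_j^*Y_j\succeq n_jI\quad(1\le j\le J).
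\end{equation}
Put $\mathbf p=(p_1,\dots,p_N)^T$. By \eqref{repr}, the blocks of $U^Tx$ are
$Y_0\mathbf p(\lambda)$ and $Y_j\mathbf p(z_j)$. Each $p_i$ satisfies
$|p_i(\lambda)|\le e^{R_\nu q}\|p_i\|_K$, by \eqref{rates} if $\nu\in\{1,3\}$ and by
item 2 of Lemma~\ref{basic} if $\nu=2$. Thus \eqref{norming} and \eqref{good} give
\[
\|Px\|^2\le\frac{4N}{\delta}\,e^{2R_\nu q}J\sum_{j}\|\mathbf p(z_j)\|^2,\qquad
\|(I-P)x\|^2\ge\frac n{4J}\sum_j\|\mathbf p(z_j)\|^2.
\]
On the event \eqref{good}, these estimates hold for all admissible $\mathbf p$ at
once, so it does not matter that $\mathbf p$ depends on the $h_i$. Since $J\le N^2$,
they imply \eqref{low}.
\end{proof}

\begin{corollary}\label{complexity}
Fix $K$, $\lambda$ and $\nu$ with $R_\nu<\infty$. Let $n\to\infty$ through even
values, and let $0<\varepsilon=\varepsilon(n)\le1/2$ satisfy
$\log(1/\varepsilon)\le n^{o(1)}$. Consider algorithms in Model $\nu$ that use at
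most $n^{o(1)}$ products per step and achieve $\sin\theta(x)\le\varepsilon$ with
probability at least $2/3$ for every $A\in\cN_n$. Then
\[
(1+o(1))\,\frac{\log(\sqrt n/\varepsilon)}{R_\nu}
\]
steps are necessary and sufficient. With a uniformly random unit starting vector,
this number is attained by Algorithm~\ref{alg} if $\nu=2$, and by the method of
Proposition~\ref{rr} otherwise.
\end{corollary}

\begin{proof}
A random unit vector satisfies $\tan\theta(x_0)\le6\sqrt n$ with probability at
least $5/6$. Sufficiency follows from Proposition~\ref{rr} and from
Theorem~\ref{upper} with $\delta=1/6$, since $\Gamma<R_\nu$ is arbitrary.

For necessity, fix $0<\eta<1$ and suppose that
$q\le(1-\eta)\log(\sqrt n/\varepsilon)/R_\nu$. Then $N\le n^{o(1)}$, so
Theorem~\ref{lower} applies with $\delta=1/2$ for large $n$. The right side of
\eqref{low} is at least $\varepsilon n^{\eta/2-o(1)}>2\varepsilon$. On the other
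hand, $\sin\theta\le\varepsilon$ implies $\tan\theta\le2\varepsilon$. Hence the
success probability is at most $1/2$ for some $A\in\cN_n$.
\end{proof}

\section{The spectra for which the transpose does not help}\label{when}
In this section $K$ has positive logarithmic capacity $\operatorname{cap}K$. This
holds, for example, if $K$ contains an arc. A Borel set is \emph{polar} if it has
capacity zero; all countable sets are polar. Let $\mu$ be the equilibrium measure
of $K$, and put
\[
g(z)=\int\log|z-\zeta|\,d\mu(\zeta)-\log\operatorname{cap}K.
\]
We use the following classical facts; see \cite[Sections~3.1--3.3 and~5.5]{Ransford}
and \cite[Chapter~III]{ST}.

\begin{proposition}\label{classical}
\leavevmode
\begin{enumerate}
\item The function $g$ is nonnegative, is harmonic off $\supp\mu$, and vanishes on
$K$ outside a polar set. Measures of finite energy give no mass to polar sets.
\item For $p\in\cP_{k,0}$ we have $|p(\lambda)|\le e^{kg(\lambda)}\|p\|_K$.
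\item Let $\zeta_1,\dots,\zeta_m\in K$ be Fekete points of order $m$, let $\mu_m$ be
their normalized counting measure, and let $F_m(z)=\prod_i(z-\zeta_i)$. Then
$\mu_m\to\mu$ weakly and $m^{-1}\log(|F_m(\lambda)|/\|F_m\|_K)\to g(\lambda)$.
\end{enumerate}
\end{proposition}

In particular, $R_1=g(\lambda)<\infty$. To improve on this rate, we pair the linear
factors of $F_m$ with their conjugates and take real parts.

\begin{theorem}\label{rigid}
Let $\operatorname{cap}K>0$.
\begin{enumerate}
\item $R_2=R_1$ if and only if there is a line or a circle $\Sigma$ through
$\lambda$ such that $K\setminus\Sigma$ is polar.
\item $R_3=R_1$ if and only if there is a line $\Sigma$ through $\lambda$ such that
$K\setminus\Sigma$ is polar.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\Sigma$ exists. By item 1 of Proposition~\ref{classical}, the
sets $K\cap\Sigma$ and $K$ have the same capacity and equilibrium measure. So
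item 2 of that proposition holds with $K\cap\Sigma$ in place of $K$ and with the
same $g$. On a line, $\bar z$ is an affine function of $z$. Every $p\in\cS^3_k$
therefore agrees on it with an element of $\cP_{k,0}$, and $R_3\le R_1$. On a circle
$|z-z_0|=\varrho$ we have $\bar z=\bar z_0+\varrho^2/(z-z_0)$. For $p\in\cP_{k,k}$,
the function $((z-z_0)/\varrho)^kp(z)$ agrees on the circle with an element of
$\cP_{2k,0}$ and has modulus $|p|$ there. Hence $R_2\le R_1$. Lemma~\ref{basic}
gives the required equalities.

For the converse, put $\ell_\zeta(z)=(z-\zeta)/(\lambda-\zeta)$ for $\zeta\in K$.
Let $\psi(t)=(\im t)^2/|t|^2$ for $t\in\C\setminus\{0\}$, and let $\psi(0)=0$. The
function $\psi$ is bounded and lower semicontinuous, and
\[
|\re t|\le|t|\,e^{-\psi(t)/2}.
\]
With the Fekete points of order $m$, define
\[
p(z)=\prod_{i,j=1}^m\re\big(\ell_{\zeta_i}(z)\overline{\ell_{\zeta_j}(z)}\big)
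\in\cP_{m^2,m^2}.
\]
Then $p(\lambda)=1$. Let $z_m\in K$ be a point at which $|p|$ attains $\|p\|_K$. We have
\[
\|p\|_K\le\Big(\frac{\|F_m\|_K}{|F_m(\lambda)|}\Big)^{2m}
\exp\Big(-\frac{m^2}2\iint
\psi\big(\ell_\zeta(z_m)\overline{\ell_{\zeta'}(z_m)}\big)\,
d\mu_m(\zeta)\,d\mu_m(\zeta')\Big),
\]
and $R_2\ge-(2m^2)^{-1}\log\|p\|_K$ by \eqref{rates}. Pass to a subsequence along
which $z_m\to z_*\in K$. The measures $\delta_{z_m}\otimes\mu_m\otimes\mu_m$ converge
weakly to $\delta_{z_*}\otimes\mu\otimes\mu$. By lower semicontinuity,
\begin{equation}\label{gap}
R_2\ge R_1+\frac14\iint
\psi\big(\ell_\zeta(z_*)\overline{\ell_{\zeta'}(z_*)}\big)\,d\mu(\zeta)\,d\mu(\zeta').
\end{equation}

Assume that $R_2=R_1$. Then $\ell_\zeta(z_*)\overline{\ell_{\zeta'}(z_*)}$ is real
almost everywhere, and by continuity it is real for all $\zeta,\zeta'\in\supp\mu$.
Since $\supp\mu$ is infinite, we can fix $\zeta'\ne z_*$ in it. The M\"obius map
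$\zeta\mapsto(z_*-\zeta)/(\lambda-\zeta)$ sends $\supp\mu$ into the line
$\R\,\ell_{\zeta'}(z_*)$ and sends $\lambda$ to $\infty$. Hence $\supp\mu$ lies on a
line or a circle $\Sigma$ through $\lambda$.

Assume instead that $R_3=R_1$. The same argument for
$p=\prod_i\re\ell_{\zeta_i}\in\cS^3_m$ gives a point $z_*\in K$ with
\[
R_3\ge R_1+\frac12\int\psi(\ell_\zeta(z_*))\,d\mu(\zeta).
\]
So $\ell_\zeta(z_*)$ is real on $\supp\mu$, and $\supp\mu$ lies on the line $\Sigma$
through $z_*$ and $\lambda$.

In either case, $\supp\mu$ is a compact subset of $\Sigma\setminus\{\lambda\}$, so
its complement in $\C$ is connected. There $g$ is harmonic, nonnegative and
unbounded, and hence strictly positive. By item 1 of Proposition~\ref{classical},
$K\setminus\supp\mu$ is polar. So is its subset $K\setminus\Sigma$.
\end{proof}

\begin{remark}\label{classes}
The set $\supp\mu$ is infinite and symmetric about the real axis, so $\Sigma$ is
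symmetric as well. It is thus the real axis, a vertical line, or a circle with real
center. The real normal matrices with spectrum on such a curve are, respectively,
the symmetric matrices, the matrices $\alpha I+S$ with $S$ skew-symmetric, and the
matrices $\alpha I+\varrho Q$ with $Q$ orthogonal. Whenever $\operatorname{cap}K>0$
and no such $\Sigma$ exists, Algorithm~\ref{alg} has a strictly better worst-case
rate than every algorithm that does not use $A^T$.
\end{remark}

\section{Examples}\label{exam}
We now compute the rates for some standard sets. Let $T_k$ be the Chebyshev
polynomial of degree $k$. We use Chebyshev's inequality: a polynomial of degree at
most $k$ that is bounded by one on $[-1,1]$ has modulus at most $T_k(t)$ at a point
$t>1$. Recall also that
$\frac12e^{k\arccosh t}\le T_k(t)\le e^{k\arccosh t}$ and
$\arccosh(2t-1)=2\arccosh\sqrt t$.

\begin{example}
Let $K=\mi[-\sigma_2,\sigma_2]$ and $\lambda=\mi\sigma_1$, where
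$\sigma_1>\sigma_2>0$. Then $\cN_n$ consists of skew-symmetric matrices. By
Chebyshev's inequality and Theorem~\ref{rigid},
\[
R_1=R_2=R_3=\arccosh(\sigma_1/\sigma_2).
\]
The SSP method has the smaller rate $\log(\sigma_1/\sigma_2)$. For one dominant pair,
and in the regime of Corollary~\ref{complexity}, no block variant of it can improve
the leading term of the worst-case step count of a single-vector Krylov method.
This holds even though a whole block product counts as one step.
\end{example}

For ellipses we need a criterion for the optimality of a Chebyshev filter.

\begin{lemma}\label{certificate}
Let $\phi\in\cP_{1,1}$ be real valued, with $0\le\phi\le1$ on $K$. Suppose that a
line or a circle $\Sigma$ through $\lambda$ satisfies $\min_\Sigma\phi=0$ and
$\{z\in\Sigma:\phi(z)\le1\}\subset K$. Then $R_2=\arccosh\sqrt{\phi(\lambda)}$.
\end{lemma}

\begin{proof}
Since $\lambda\notin K$, we have $\phi(\lambda)>1$. Put
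$R=\arccosh\sqrt{\phi(\lambda)}$. The polynomials $T_k(2\phi-1)\in\cP_{k,k}$ show
that $R_2\ge R$.

Parametrize $\Sigma$ as $z(t)$, by angle on a circle and by length on a line, with
$\phi(z(0))=0$. Then $\phi(z(t))$ is a positive multiple of $1-\cos t$ or of $t^2$,
respectively. Let $p\in\cP_{k,k}$ and $\|p\|_K\le1$. The even function
$|p(z(t))|^2+|p(z(-t))|^2$ is a trigonometric polynomial of degree at most $2k$ in
the first case, and a polynomial of degree at most $4k$ in the second. In both
cases it is a polynomial of degree at most $2k$ in $\phi$, and it is bounded by two
for $0\le\phi\le1$. Chebyshev's inequality gives $|p(\lambda)|^2\le2e^{4kR}$.
Applying this to the powers of $p$ removes the factor two. Thus $R_2\le R$.
\end{proof}

The numbers \eqref{rates} do not change if $K$ and $\lambda$ are translated, rotated
or reflected together. We may therefore put an ellipse in standard position.

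\begin{theorem}\label{ellipse}
Let $K=\{x+\mi y:x^2/a^2+y^2/b^2\le1\}$ with $a\ge b>0$, and put $c=\sqrt{a^2-b^2}$.
Let $\lambda=x_\lambda+\mi y_\lambda\notin K$ with $y_\lambda\ge0$. Let
$a_\lambda\ge b_\lambda$ be the semiaxes of the confocal ellipse through $\lambda$,
and put $D=|\lambda+\mi b|^2/(y_\lambda+b)$. Then
\[
R_1=\log\frac{a_\lambda+b_\lambda}{a+b},\qquad
R_3=\arccosh\sqrt{\frac{x_\lambda^2}{a^2}+\frac{y_\lambda^2}{b^2}},
\]
and
\[
R_2=\begin{cases}
\arccosh(a_\lambda/a),& D\ge a^2/b,\\[1ex]
\arccosh\sqrt{\dfrac{c^2(y_\lambda+b)}{b(2a^2-bD)}},& D<a^2/b.
\end{cases}
\]
\end{theorem}

\begin{proof}
The formulas for $R_1$ and $R_3$ are classical; see \cite{Saad} and \cite{RS}. The
first is the Green function obtained from the Joukowski map. For the second, put
$\kappa=(x_\lambda^2/a^2+y_\lambda^2/b^2)^{1/2}$. The polynomials
$T_k((xx_\lambda/a^2+yy_\lambda/b^2)/\kappa)$ give $R_3\ge\arccosh\kappa$. Chebyshev's
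inequality on the segment $[-\lambda/\kappa,\lambda/\kappa]\subset K$ gives the
reverse inequality.

For $R_2$ we apply Lemma~\ref{certificate}. The condition $D\ge a^2/b$ is equivalent to
\begin{equation}\label{regime}
|\lambda|^2-c^2\ge(c^2/b-b)\,y_\lambda.
\end{equation}
If $c=0$ or $y_\lambda=0$, then \eqref{regime} holds and $a_\lambda=|\lambda|$. In
this case take $\phi=|z|^2/a^2$ and the line through $0$ and $\lambda$. From now on
let $c>0$ and $y_\lambda>0$.

\emph{The case $D\ge a^2/b$.} Define $t>0$ by $|\lambda|^2-c^2=(c^2/t-t)y_\lambda$.
By \eqref{regime}, $t\le b$. Take
\[
\Sigma:\ x^2+y^2-c^2=(c^2/t-t)y,\qquad
\phi(z)=\frac{c^2|z+\mi t|^2}{a^2(c^2+t^2)}.
\]
The circle $\Sigma$ passes through $\lambda$, and its lowest point is $-\mi t$, where
$\phi=0$. On $K$,
\[
|z+\mi t|^2\le a^2-\frac{c^2}{b^2}y^2+2ty+t^2\le\frac{a^2(c^2+t^2)}{c^2},
\]
so $0\le\phi\le1$ there. On $\Sigma$, substitution gives
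\begin{equation}\label{factor}
\phi=\frac{c^2}{a^2}\Big(1+\frac yt\Big),\qquad
\frac{x^2}{a^2}+\frac{y^2}{b^2}-1
=\frac{c^2}{a^2b^2}\Big(y-\frac{tb^2}{c^2}\Big)\Big(y+\frac{b^2}t\Big).
\end{equation}
A point of $\Sigma$ with $\phi\le1$ satisfies $-b^2/t\le-t\le y\le tb^2/c^2$, and so
it lies in $K$. The second identity in \eqref{factor} also holds with
$a_\lambda,b_\lambda$ in place of $a,b$. At $\lambda$ it gives
$y_\lambda=tb_\lambda^2/c^2$. Hence
$\phi(\lambda)=(c^2+b_\lambda^2)/a^2=a_\lambda^2/a^2$.

\emph{The case $D<a^2/b$.} Put
\[
u=y+b,\qquad h=x^2+u^2-Du,\qquad u_1=b(2a^2-bD)/c^2>0.
\]
In this notation, $K$ is the set where $h\le(c^2/b^2)\,u(u_1-u)$. Take
\[
\Sigma:\ h=0,\qquad \phi=\frac u{u_1}+\frac{b^2h}{c^2u_1^2}.
\]
The circle $\Sigma$ passes through $\lambda$. On $K$ we have
$\phi\le2u/u_1-(u/u_1)^2\le1$. We also have $\phi\ge0$ on $K$, because $u\ge0$,
$h\ge-Du$ and $b^2D<c^2u_1$. On $\Sigma$ we have $\phi=u/u_1$, with minimum zero, and
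the points with $u\le u_1$ lie in $K$. Finally, $\phi(\lambda)=(y_\lambda+b)/u_1$.
\end{proof}

\begin{remark}
In each case $\phi$ is an affine function of $|z-z_0|^2$, with $z_0$ on the line of
the minor axis. Suppose that, in the original coordinates, the ellipse has a real
center and a vertical major axis, as is natural for a nearly skew-symmetric normal
matrix. Then $z_0$ is real. The iterates $T_k(2\phi(A)-I)x_0$ obey a real three-term
recurrence that applies $A-z_0I$ and its transpose in turn. After $2k$ products they
satisfy $\tan\theta\le2e^{-2kR_2}\tan\theta(x_0)$. For these spectra, therefore, the
alternating iteration of \cite{Zheng}, with one shift and Chebyshev acceleration,
has the optimal rate among all algorithms in Model 2.
\end{remark}

\begin{example}
For the unit disk, $R_1=\log|\lambda|$ and $R_2=R_3=\arccosh|\lambda|$. Without the
transpose, the plain power iterates $A^qx_0$ thus approach $\cX$ at the optimal rate.
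With the transpose, the rate is larger by a factor asymptotic to
$\sqrt{2/(|\lambda|-1)}$ as $|\lambda|\to1$.

For the ellipse with vertices $\pm\mi$ and $\pm1/2$, and $\lambda=1.01\,\mi$, the
formulas give $R_1\approx0.0196$ and $R_2=R_3\approx0.1413$. If $c>0$, $y_\lambda>0$ and
$D\ge a^2/b$ in Theorem~\ref{ellipse}, then $b_\lambda/b>a_\lambda/a$ implies
$R_2<R_3$, and Theorem~\ref{rigid} gives $R_1<R_2$. Hence all three rates can differ.
\end{example}

\section{Conclusion}\label{con}
For real normal matrices with a fixed dominant pair and a fixed set containing the
other eigenvalues, we have identified the optimal worst-case convergence rate in
three models of access. We have also constructed a power-like method that attains
the rate for single products with $A$ and $A^T$ without spectral information. For
sets of positive capacity, and up to polar sets, the transpose gives no gain per
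product exactly for the spectra of shifted and scaled symmetric, skew-symmetric and
orthogonal matrices. Block products with both matrices give no gain over $A$ alone
only in the first two of these cases.

The results are asymptotic, and they assume normality and exact arithmetic. A
version of Algorithm~\ref{alg} with short cycles, its behavior in floating point
arithmetic, and a closed formula for $R_2$ on general convex sets remain to be studied.

\end{document}
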